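# On the Primes of Recurrent Neural Cascades: A Krohn–Rhodes Theorem over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recurrent Neural Cascade (RNC) is a recurrent network whose neurons depend on one another acyclically. Knorozova and Ronca showed that RNCs gain regular languages when given neurons that implement finite simple groups. We prove a converse, in exact real arithmetic and at any depth. It covers all monotone scalar neurons and all neurons computed by an associative scan, linear or not. The maps involved need only be definable in an o-minimal structure, as ordinary feedforward networks are. States may be unbounded, maps may be discontinuous, and outputs need no margin.

We show that every simple group dividing the semigroup of a recognised regular language is carried by a single neuron. We then show that a definable Lie group carries exactly the simple quotients of its finite subgroups. This determines the regular languages of cascades that mix monotone neurons, arbitrary matrix recurrences, and nonlinear group actions.

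## Introduction

The Krohn–Rhodes theorem has two halves. The first builds every automaton as a cascade of flip-flops and simple groups. The second says that simple groups are irreducible: a cascade contains one only if some component does. Knorozova and Ronca (2024a) transferred the first half to recurrent neurons, and proposed to assess a cascade by the groups that its neurons implement individually.

Whether this method is complete depends on the second half, whose classical proof needs finitely many states. A real neuron can store its whole input history, and later neurons can magnify arbitrarily small parts of it. Moreover, $\mathrm{SL}_2(\mathbb R)$ contains free groups, so every finite group divides it algebraically. Existing limits on deep cascades avoid these difficulties by assuming finite precision, or bounded states and continuity, or an unproved separation of complexity classes.

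**Our contribution.** We prove irreducibility for real-valued cascades under one regularity assumption, o-minimal definability.

- In a cascade of monotone neurons and scan neurons, every prime of an implemented regular function is carried by one scan neuron (Theorem 1).
- A definable group carries exactly the simple quotients of its finite subgroups (Theorem 2). This is the main technical result.
- We characterise the regular functions of cascades of monotone neurons, linear neurons of given dimension, and neurons driven by given definable groups (Theorem 3).
- When no neuron carries a group, a fixed architecture fails on it by a length independent of its weights, even if the weights change with position (Theorem 4).

The proofs of the lemmas, the propositions, and Theorems 1 and 2 are in the appendix.

## Part I: Background

### Tame Functions

An expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. We fix one that defines $\exp$. *Tame* and *definable* both mean definable with parameters.

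One such structure contains sign, ReLU, tanh, softplus, GELU, softmax, normalisation, argmax, and sine on bounded intervals (van den Dries, Macintyre, and Marker 1994; Speissegger 1999). Feedforward networks built from these are tame, jointly in inputs and weights.

The proofs use elementary extensions $\mathbb M$ of the structure, enlarged whenever logical compactness is invoked. We need three standard facts (van den Dries 1997, 1998).

- **(T1)** A definable family has finite VC dimension. A definable family of subsets of the line has a uniformly bounded number of intervals and points.
- **(T2)** Definable choice holds, so definable quotients and sections exist. A definable map is $C^1$ outside a subset of smaller dimension, and the boundary of a definable subset of $\mathbb M^d$ has dimension below $d$.
- **(T3)** If $D\subseteq\mathbb M^d$ is definable of dimension below $d$, the real points infinitesimally close to $D$ form a nowhere dense subset of $\mathbb R^d$.

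### Neurons and Cascades

A *core neuron* is a tame map $f:X\times V\to X$. We consider two kinds.

- A *monotone neuron* has $X\subseteq\mathbb R$, and $f$ is non-decreasing in $x$. An example is $\alpha(wx+v)$ with $w\ge0$ and $\alpha$ non-decreasing.
- An *$S$-neuron*, or *scan neuron*, has $f(x,v)=x\cdot v$ for a tame right action of a tame monoid $V=S$. Its states can be computed by an associative scan in $S$.

A *linear neuron of dimension $k$* is the scan neuron $x\mapsto xA+B$ on $\mathbb R^{m\times k}$. Here $m$ is arbitrary, and $A$ is any $k\times k$ matrix, possibly singular or expanding. Using $(\max,+)$ or $(\max,\min)$ in place of $(+,\times)$ gives a *tropical neuron*, to whose semigroup we adjoin an identity.

A *tame cascade* reads letters $u$ from a finite alphabet and updates its state by
$$x_i\mapsto f_i\big(x_i,\beta_i(u,x_1,\dots,x_{i-1})\big),\qquad i=1,\dots,d,$$
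with tame input functions $\beta_i$. Its output is a tame function of state and letter, with values in a finite alphabet. Dependence on the updated states of earlier neurons is a special case, so stacked layers are included.

### Automata and Primes

A function on strings is *regular* if a finite automaton implements it. A *prime* is a non-trivial finite simple group. A *prime of a regular function* is one that divides the transition semigroup of its minimal automaton. A *prime of a group $H$* is one that is a quotient of a finite subgroup of $H$.

Krohn and Rhodes (1965) proved that every regular function is implemented by a cascade of flip-flops and semiautomata that multiply in its primes. The regular languages without primes are the star-free ones (see Ginzburg 1968).

## Part II: Our Framework

We fix a prime $G$ and use its elements as letters. The product of a word $w$ is written $[w]$. The definitions and lemmas of this part apply in every $\mathbb M$.

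### Tracking

**Definition 1.** A *machine* is a definable map $f:X\times G\times P\to X$. A *configuration* is $c=(x;p_1,p_2,\dots)$ with $p_i\in P$, and letters act by
$$cg=(f(x,g,p_1);p_2,p_3,\dots).$$
A *test* $\psi$ is a definable function of $x$ and finitely many $p_i$. Its values, called *colours*, lie in a finite right $G$-set without fixed points. A configuration is *$L$-good* if $\psi(cw)=\psi(c)[w]$ whenever $|w|\le L$.

A set of configurations closed under letters *tracks* if, for some test, it contains $L$-good configurations for every $L$. A machine tracks if the set of all its configurations does.

If $c$ is $(L+1)$-good, then $cg$ is $L$-good with colour $\psi(c)g$. A one-state machine does not track, since $cg$ is then independent of $g$.

### Programs

**Definition 2.** A definable monoid $S$ *carries* $G$ if there is a definable family of maps $\psi_\theta:S\to G$ such that, for every $n$, some $\theta$ and some $h_{i,g}\in S$ satisfy
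$$\psi_\theta(h_{1,g_1}\cdots h_{n,g_n})=g_1\cdots g_n\qquad\text{for all }g_1,\dots,g_n\in G.$$
The array $(h_{i,g})$ is a *program of length $n$*. We write $h_w$ for the product selected by $w$.

Thus one neuron multiplies in $G$, with an encoding that may depend on position and a readout of fixed complexity.

It suffices to obtain $\psi_\theta(h_w)=\omega[w]$, where $\omega$ is a non-fixed point of a finite $G$-set. Indeed, $G$ acts faithfully on the orbit of $\omega$, so trying every first letter determines the product of the remaining letters.

### Removing a Neuron

**Lemma 1.** Extend a machine $f$ by a coordinate $y\in Y\subseteq\mathbb M$ whose definable update is non-decreasing in $y$. Let $C$ be a closed set of configurations of $f$. If $C\times Y$ tracks, then $C$ tracks. The new test belongs to a countable collection determined by the extended machine and the old test, independently of $C$.

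A constant coordinate is monotone, so the lemma also removes hidden parameters.

**Lemma 2.** Extend a machine $f$ by a coordinate $y$ in a definable monoid $S$, with definable update $y\mapsto y\,\beta(x,g,p)$. If the extension tracks, then $f$ tracks or $S$ carries $G$.

Together the lemmas give irreducibility.

**Theorem 1.** Suppose a tame cascade of monotone and scan neurons implements a regular function $F$. Then every prime of $F$ is carried by the monoid of one of its scan neurons.

## Part III: Expressivity Results

### The Primes of One Neuron

**Theorem 2.** A tame group $H$ carries $G$ if and only if $G$ is a prime of $H$.

The difficulty is that a program need not repeat any element. Its entries can have unrelated magnitudes, and its readout can depend on their smallest digits. We describe the main steps.

An *infinite program* in a definable group has an infinite ordered set of positions, elements $h_{i,g}$ with $h_{i,1}=1$, and one definable $\psi$ with $\psi(h_w)=[w]$ for all words. A word now assigns the letter $1$ to all but finitely many positions.

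A *block sequence* is an array $b_{j,g}=h_{w_{j,g}}$, where $[w_{j,g}]=g$ and the words for $j=1,2,\dots$ occupy successive disjoint intervals from left to right.

The first step says that infinitesimal corrections are harmless, although no margin was assumed.

**Lemma 3.** Take an infinite program in $\mathrm{GL}_k(\mathbb M)$ and a definable subgroup $H_1$. Suppose that for every $n$ there are a block sequence of length $n$ and invertible matrices $c_{j,g}$ and $s_0,\dots,s_n$ such that:

1. $c_{j,g}b_{j,g}\in s_{j-1}H_1s_j^{-1}$;
2. $ac_{j,g}a^{-1}$ is infinitesimally close to $1$ for every $a=b_{1,g_1}\cdots b_{j-1,g_{j-1}}$.

Then $H_1$ carries $G$.

Theorem 2 reduces to the case $H=H_0(\mathbb M)$, where $H_0\le\mathrm{SL}_k(\mathbb R)$ is the identity component of the automorphism group of a real simple Lie algebra. A Cartan involution provides a basis in which $H_0$ is closed under transposition. The next three lemmas concern this case.

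Call an infinite program *bounded* if one real number bounds every $\|h_w\|$. Call it *spreading* if its positions are $\dots,3,2,1$, numbered from right to left, and
$$\|h_{i,g}\|\ge(2+\|h_{j,g'}\|)^p\qquad(g\ne1,\ g'\in G,\ j>i,\ p\in\mathbb N).$$

**Lemma 4.** If $H$ carries $G$, it has a bounded program or a spreading program.

**Lemma 5.** If $H$ has a bounded program, then $G$ is a continuous quotient of a compact subgroup of $H_0$.

**Lemma 6.** If $H$ has a spreading program, then a definable subgroup of smaller dimension carries $G$.

Theorem 2 follows by induction on dimension. It also controls non-invertible neurons.

**Proposition 1.** The monoid of a linear neuron of dimension $k$ carries only primes of $\mathrm O(k)$.

**Proposition 2.** The same holds for a tropical neuron of dimension $k$.

### Expressivity of Cascades

**Theorem 3.** Let $\mathcal H$ be a set of tame groups, and let $k\ge0$. Consider tame cascades of any length made of monotone neurons, linear neurons of dimension at most $k$, and $H$-neurons with $H\in\mathcal H$. They implement a regular function if and only if each of its primes is a prime of $\mathrm O(k)$ or of some $H\in\mathcal H$.

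*Proof.* Necessity follows from Theorems 1 and 2 and Proposition 1. For sufficiency, use the Krohn–Rhodes decomposition. A flip-flop is a monotone neuron on $\{0,1\}$. If a finite subgroup $K\le H$ maps onto $G$, an $H$-neuron with states in $K$ simulates multiplication in $G$. For $K\le\mathrm O(k)$, use a linear neuron with $m=k$ and $B=0$. The resulting state sets are finite, so all input and output functions are tame. ∎

The classical lists of finite subgroups give the following exact classes.

| Neurons allowed besides monotone ones | Primes of the implementable regular functions |
|---|---|
| None | None (star-free) |
| Linear of dimension 1 | $C_2$ |
| Linear of dimension 2, including complex diagonal | Cyclic (solvable) |
| Linear of dimension 3 or 4 | Cyclic or $A_5$ |
| Complex Möbius maps | Cyclic or $A_5$ |
| $\mathrm{Sp}_{2k}(\mathbb R)$-neurons, including invertible matrix Riccati updates | Primes of $\mathrm U(k)$ |

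Second-order neurons $\alpha(wxv)$ with non-decreasing $\alpha$ stay within the second row. A $C_2$-neuron records the accumulated orientation $s=\pm1$, and $sx$ then evolves monotonically.

**Corollary 1.** For $n\ge73$, a tame cascade of monotone, linear, and tropical neurons that multiplies in $A_n$ contains a neuron of dimension at least $n-1$. One linear neuron of that dimension suffices.

*Proof.* For $k\ge71$, every finite subgroup of $\mathrm{GL}_k(\mathbb C)$ has an abelian normal subgroup of index at most $(k+1)!$ (Collins 2007). Hence $A_n$ is not a prime of $\mathrm O(n-2)$, while it embeds in $\mathrm O(n-1)$. ∎

### Dependence on the Weights

An *architecture* is a cascade depending tamely on a parameter $p$. Its monoids and their actions are fixed, and its monotone neurons remain monotone for all $p$. It *multiplies in $G$ up to length $n$* if some initial state and some parameters $p_1,p_2,\dots$, one per position, give output $[w]$ on all non-empty words of length at most $n$.

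**Theorem 4.** If an architecture multiplies in a prime $G$ up to every length, then one of its monoids carries $G$. Conversely, if $S$ carries $G$, an architecture with one $S$-neuron multiplies in $G$ up to every length.

*Proof.* Store each scan neuron's initial state in constant coordinates and its accumulated product in its monoid. The resulting machine tracks, with the output on the letter $1$ as its test. Remove its coordinates from last to first by Lemmas 1 and 2. The process cannot reach the one-state machine.

For the converse, supply a program as the parameters. To read a prefix, multiply by the product of the remaining $h_{i,1}$ and apply $\psi_\theta$. ∎

Knorozova and Ronca conjectured that first-order sign and tanh neurons cannot capture a grouplike semiautomaton. In terms of implemented functions, this holds for whole cascades.

**Corollary 2.** No tame cascade of neurons $\alpha(wx+v)$, with non-decreasing activations and weights of either sign, multiplies in a non-trivial finite group.

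*Proof.* Restrict to a subgroup of prime order. Where $w<0$, replace the state $x_t$ by $(-1)^tx_t$. This gives an architecture of monotone neurons with $p_t=(-1)^t$, and Theorem 4 applies. ∎

## Necessity of the Assumptions

Some restriction on readouts is needed. A contracting monotone neuron can store its input as a digit expansion, and an unrestricted readout then computes every function.

Theorem 2 does not extend verbatim to monoids. On $(0,1)\times G$, with a zero and an identity adjoined, set $(t,g)(t',g')=(t+t',gg')$ if $t+t'<1$, and zero otherwise. This monoid has only trivial subgroups, yet $h_{i,g}=(2^{-i},g)$ is a program. This is why Theorem 1 is stated in terms of carrying.

## Related Work

Limitations of recurrent cascades go back to Giles et al. (1995), Kremer (1995), and Ring (1997). Knorozova and Ronca (2024a) give the star-free characterisation for sign and tanh with positive weights, using continuity at limit states. Their sequel (2024b) treats languages with an identity letter.

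For linear recurrences, Merrill, Petty, and Sabharwal (2024) prove limits that are conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Sarrof, Veitsman, and Hahn (2024), Grazzi et al. (2025), and Shakerinava et al. (2026) prove limits at finite precision. Shikder et al. (2026) treat single layers and restricted stacks in exact arithmetic.

The closest result is by Rochau (2027). It characterises the groups decided by stacks of linear layers through finite orthogonal groups, and also determines the depth needed. It assumes a uniform margin, bounded reachable states, and continuity on their closure. Rochau shows that dropping boundedness or continuity makes every finite group decidable in dimension two. Theorem 3 shows that, for non-solvable groups, such examples cannot be tame. Our results also cover nonlinear neurons and position-dependent weights, but they do not count layers.

Our programs are read-once versions of those of Barrington (1989), with a tame readout. Lemma 2 is modelled on the finite irreducibility argument. The alternative between contraction and invariant subspaces in Lemma 6 follows an idea of Furstenberg (1963).

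## Conclusions and Future Work

For tame cascades of monotone and scan neurons, depth and exact arithmetic cannot create a simple group that no single neuron carries. For groups and matrix recurrences, the available primes already occur in finite subgroups.

We have not described the primes carried by an arbitrary tame monoid. The failure length in Theorem 4 is not explicit. Softmax attention, whose memory grows with the input, lies outside our setting.

# Appendix

## Algebraic Notions for Definable Groups

We use the following published results.

- **(G1)** A definable group has a definably connected normal subgroup of finite index. A proper definable subgroup of a definably connected group has smaller dimension. Over $\mathbb R$, definable groups are Lie groups with finitely many components (Pillay 1988).
- **(G2)** A non-trivial definably connected, definably compact abelian group has elements of every prime order (Edmundo and Otero 2004). A definable group that is not definably compact has a one-dimensional torsion-free definable subgroup (Peterzil and Steinhorn 1999). Such a subgroup is definably isomorphic to an ordered group on an interval (Razenj 1991).
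- **(G3)** An infinite non-abelian definably simple group is definably isomorphic, by its adjoint representation, to the identity component of the automorphism group of a simple Lie algebra (Peterzil, Pillay, and Starchenko 2000). There are finitely many real simple Lie algebras in each dimension, so by transfer this group has the form $H_0(\mathbb M)$ of Part III.
- **(G4)** A real Lie group with finitely many components has a finite subgroup meeting every component. This is Lee's supplement theorem applied to a maximal compact subgroup (Hofmann and Morris 2013). Compact subgroups of $\mathrm{GL}_k(\mathbb R)$ are algebraic.
- **(G5)** There are $m$ and $C\ge1$, depending only on $k$, with the following property. If all products of at most $m$ members of a finite set $\Sigma$ of real $k\times k$ matrices have spectral radius at most $1$, then some $Q$ satisfies $\|Q^{-1}aQ\|\le C$ for all $a\in\Sigma$. This is Theorem B of Bochi (2003), combined with the Rota–Strang norm formula and John's ellipsoid theorem.

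## Proofs for Section 'Removing a Neuron'

### Proof of Lemma 1

For a configuration $c$ of $f$, list the colours of the $L$-good pairs $(c,y)$ in increasing order of $y$, merging consecutive repetitions. Call the resulting word $\pi_L(c)$. By (T1) it is a definable function of $c$, with length bounded independently of $c$ and $L$.

The word $\pi_{L+1}(c)$ is a subsequence of $\pi_L(c)$. Also $\pi_{L+1}(c)g$, with $g$ acting on each colour, is a subsequence of $\pi_L(cg)$. To see this, choose increasing witnesses for $\pi_{L+1}(c)$. Their updates are weakly increasing, and consecutive updates are distinct because their colours differ.

The maximum length of $\pi_L$ on $C$ is positive and non-increasing in $L$. It therefore equals some $m$ for all $L\ge L_0$. Let $\psi'(c)$ be the first colour of $\pi_{L_0}(c)$, or a default colour if that word is empty.

Given $L$, choose $c\in C$ with $|\pi_{L_0+L}(c)|=m$. Maximality gives
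$$\pi_{L_0}(cw)=\pi_{L_0+L}(c)[w]\qquad(|w|\le L).$$
Thus $c$ is $L$-good for $\psi'$. The test depends on $C$ only through the integer $L_0$. ∎

### Proof of Lemma 2

Assume $f$ does not track. By Lemma 1, it still does not track after constant coordinates are added. Choose a colour $\omega$ taken by $L$-good configurations of the extension for every $L$.

For an array $h$ in $S$ of length $n$, let $\Lambda^n_L(c,h)$ consist of those $g\in G$ for which some $y\in S$ satisfies
$$(c,h_vy)\text{ is $L$-good with colour }\omega[v]g\quad\text{for all }v\in G^n.$$
This set is a definable function of $(c,h)$ and decreases with $L$. Associativity gives
$$\Lambda^n_{L+1}(c,h)\,a\subseteq\Lambda^n_L(ca,h)\qquad(a\in G).$$

We show by induction on $n$ that, for every $L$, some $\Lambda^n_L(c,h)$ contains $1$. For $n=0$ this is the choice of $\omega$.

Assume it for $n$. The maximum size of $\Lambda^n_L$ equals some $\lambda\ge1$ for all $L\ge L_0$. If $|\Lambda^n_{L_0+L}(c,h)|=\lambda$, maximality gives
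$$\Lambda^n_{L_0}(cw,h)=\Lambda^n_{L_0}(c,h)[w]\qquad(|w|\le L).$$
For $\lambda<|G|$, the $\lambda$-element subsets of $G$ form a $G$-set without fixed points. Then $\Lambda^n_{L_0}$, with a default value where it is smaller, would make $f$ track with the constant coordinates $h$. Hence $\lambda=|G|$.

For any $L$, choose $(c,h)$ with $\Lambda^n_L(c,h)=G$, and let $y_g$ witness $g$. Extend $h$ by $h_{n+1,g}=y_g$. Then $y=1$ witnesses $1\in\Lambda^{n+1}_L$, completing the induction.

These extended arrays satisfy $\psi(c,h_v)=\omega[v]$. The maps $\psi(c,\cdot)$ form a definable family, so $S$ carries $G$. ∎

### Proof of Theorem 1

Let $G$ be a prime of $F$, and let $Q$ be the states of the minimal automaton. Its transition semigroup has a subgroup $K$ with a surjective homomorphism $\varphi:K\to G$ (Ginzburg 1968, §1.16). If $e$ is the identity of $K$, each element of $K$ is determined by its action on $Qe$. For each $g$, choose a non-empty input word $t_g$ inducing an element of $\varphi^{-1}(g)$.

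Run one copy of the cascade for each $q\in Qe$, starting after a word that leads to $q$. Let $g$ act on all copies as $t_g$. Represent each scan neuron by its accumulated product. Monotone maps compose to monotone maps, so this machine is built from the two kinds of extension in Lemmas 1 and 2, with the original monoids.

Finitely many input words distinguish the states of $Q$. The automaton state represented by a reachable cascade state can therefore be read definably. The copies together determine an element of $K$, and applying $\varphi$ gives a test for which the initial configuration is $L$-good for every $L$.

Remove coordinates from last to first. Since the one-state machine does not track, some application of Lemma 2 yields a monoid carrying $G$. ∎

## Proofs for Section 'The Primes of One Neuron'

A program in a group can be normalised so that $h_{i,1}=1$. Put $P_i=h_{1,1}\cdots h_{i,1}$, replace $h_{i,g}$ by $P_{i-1}h_{i,g}P_i^{-1}$, and translate the test.

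Compactness then gives an infinite program. By Ramsey's theorem we may take it *indiscernible*: any two increasing tuples of positions of equal length satisfy the same formulas over $\mathbb R$ and the parameters of $\psi$.

Conjugating a program gives a program. So does *mirroring*, which reverses the positions and uses the elements $h_{i,g^{-1}}^{-1}$ and the test $\psi(z^{-1})^{-1}$.

### Proof of Lemma 3

Consider the machine on matrices with $f(z,g,p)=zp_g$, where $p=(p_g)_{g\in G}$. For $y\in\mathrm{GL}_k(\mathbb R)$, let $C_y$ consist of the configurations reachable from
$$(y;b_1,\dots,b_n,\mathbf 1,\mathbf 1,\dots),$$
for the given block sequences of all lengths. Here $\mathbf 1$ is the tuple of identity matrices.

Add $k^2$ constant coordinates holding a matrix $y'$, and use the test $\psi(y'^{-1}z)$, extended by a default value where undefined. The displayed configuration is $n$-good when $y'=y$. By Lemma 1, $C_y$ tracks with a test $\psi'$ from a countable collection independent of $y$.

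For each test in that collection, each given block sequence, and each prefix $u$ of length $j$, consider the map
$$z\mapsto\psi'(zb_u;b_{j+1},\dots).$$
These are countably many definable maps with finite range. By (T2), (T3), and Baire's theorem, we can choose $y$ infinitesimally close to none of the boundaries of their level sets. Each map is then constant on the infinitesimal neighbourhood of $y$.

Put $\tilde b_{j,g}=c_{j,g}b_{j,g}$. Moving the corrections to the left and using condition 2 shows that $\tilde b_ub_u^{-1}$ is infinitesimally close to $1$ for every prefix $u$. Hence $\psi'$ gives $y\tilde b_u$ and $yb_u$ the same colour, with the same remaining parameters.

Let $(yb_u;b_{j+1},\dots)\in C_y$ be $L$-good with colour $\omega$, where $L\ge1$. Then $j+L\le n$, since all letters act alike after position $n$. Write $\tilde b_{i,g}=s_{i-1}e_{i,g}s_i^{-1}$ with $e_{i,g}\in H_1$. Every word $w$ on positions $j+1,\dots,j+L$ satisfies
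$$\psi'(y\tilde b_us_j\,e_w\,s_{j+L}^{-1};b_{j+L+1},\dots)=\omega[w].$$
These readouts of $e_w$ belong to one definable family, independent of $L$. Thus $H_1$ carries $G$. ∎

### Proof of Lemma 4

Take an indiscernible program with positions $\mathbb Z$, and take $m,C$ from (G5). For a finite interval $J$, let $r(J)\ge1$ be the largest spectral radius of a product of at most $m$ matrices $h_{j,g}$ with $j\in J$, in any order. Put $r_i=r([-|i|,|i|])$.

*Choosing a basis.* Every product of at most $m$ matrices $h_{i,g}/r_i$ has spectral radius at most $1$. For finitely many real matrices, (G5) therefore gives $Q$ with $\|Q^{-1}h_{i,g}Q\|\le Cr_i$.

We can move $Q$ into $H_0$. In the symmetric space $\mathrm{GL}_k(\mathbb R)/\mathrm O(k)$, the $H_0$-orbit of the base point is closed and convex. Projection onto it is equivariant and $1$-Lipschitz (Bridson and Haefliger 1999, II.2 and II.10). For $\det h=1$, the distance from $Q$ to $hQ$ lies between $\log\|Q^{-1}hQ\|$ and $k^2$ times that number. So some $Q\in H_0$ satisfies
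$$\|Q^{-1}h_{i,g}Q\|\le(Cr_i)^{k^2}.$$
For finitely many positions this is a first-order statement. By transfer and compactness, one $Q\in H$ works for all positions. Conjugate by it, which leaves every $r(J)$ unchanged.

Let $O$ be the ring of elements bounded in absolute value by some $(2r_i)^p$ with $p\in\mathbb N$. All $\|h_w\|$ and $\|h_w^{-1}\|$ now belong to $O$.

*First case.* Suppose that to the right of every position there are words with norm exceeding any prescribed element of $O$. We construct a block sequence with $b_{j,1}=1$. Choose a fresh position $i$, then a word $u$ to its right, and set
$$b_{j,g}=h_{i,g[u]^{-1}}h_u\qquad(g\ne1).$$
By taking $\|h_u\|$ large, we ensure $\|b_{j,g}\|\ge(2+\|b_{j',g'}\|)^j$ for all $j'<j$ and all $g'$. Late blocks satisfy any finite part of the definition of a spreading program, so compactness gives one. The corresponding case on the left follows by mirroring.

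*Second case.* Otherwise, splitting words into two tails and a finite middle gives $\rho\in O$ with $\|h_w\|\le\rho$ for all $w$. Choose an interval $J_0$ and an integer $p$ with $\rho\le(2r(J_0))^p$, and put $\ell=|J_0|$.

Every interval $J$ of length $\ell$ to the left of $J_0$ satisfies $r(J)\le\rho^m\le(2r(J_0))^{pm}$. By indiscernibility, every interval $J'$ of length $\ell$ to its right satisfies
$$r(J_0)\le(2r(J'))^{pm}.\tag{1}$$

Take successive such intervals $J_1,\dots,J_N$. Let $Q_t=\sum_w h_w^{\mathsf T}h_w$, summed over words on $J_1\cup\dots\cup J_t$, so that $Q_0=I$. In the positive semidefinite order, $Q_{t-1}\preceq Q_t$, and $a^{\mathsf T}Q_{t-1}a\preceq Q_t$ for each $a=h_{i,g}$ with $i\in J_t$.

Since $\det Q_N\le(|G|^{N\ell}\rho^2)^k$, some $t$ has
$$D:=\det Q_t/\det Q_{t-1}\le|G|^{k\ell}\rho^{2k/N}.$$
The eigenvalues of $Q_t$ relative to $Q_{t-1}$ are at least $1$, so $Q_t\preceq DQ_{t-1}$. All matrices at positions in $J_t$ thus have operator norm at most $\sqrt D$ for the norm given by $Q_{t-1}$. Hence $r(J_t)\le D^{m/2}$.

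With (1), this gives $\rho\le C'\rho^{p^2m^2k/N}$ for a real constant $C'$. Taking $N=2p^2m^2k$ gives $\rho\le C'^2$, so the program is bounded. ∎

### Proof of Lemma 5

Extract an indiscernible program with the same bound. The standard part $a_g\in H_0$ of $h_{i,g}$ is then independent of $i$. The pairs $(a_g,g)$ generate a bounded subsemigroup of $H_0\times G$. Its closure $K$ is compact, and hence a group.

Since $K$ projects onto $G$, the subgroup $N=\{g:(1,g)\in K\}$ is normal in $G$. If $N=1$, then $K$ is the graph of the required homomorphism.

Otherwise $N=G$. For every real $\delta>0$ there is then a block sequence with $b_{j,1}=1$ and all $\|b_{j,g}-1\|<\delta$. Compactness gives an infinite program whose matrices are all infinitesimally close to $1$. Lemma 3, with $c_{j,g}=b_{j,g}^{-1}$, now says that the trivial group carries $G$, which is impossible. ∎

### Proof of Lemma 6

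Positions are numbered from right to left. Let $O_i$ be the convex hull of the ring generated by $\mathbb R$ and the entries at positions greater than $i$. It is a valuation ring. Its maximal ideal $\mathfrak m_i$ consists of infinitesimals, we have $\mathfrak m_i\subseteq\mathfrak m_{i+1}$, and $K_i=O_i/\mathfrak m_i$ is a real closed field containing $\mathbb R$.

Let $W$ be an $H_0$-submodule of a tensor power of $\mathbb R^k$. Let $X$ be a Grassmannian of $W$, viewed as a compact set of orthogonal projections. Each $x\in X(\mathbb M)$ has a *reduction at level $i$* in $X(K_i)$. Reduction preserves dimensions and inclusions.

Write $x\approx_i x'$ when the reductions agree, that is, when the distance lies in $\mathfrak m_i$. This implies $x\approx_{i+1}x'$. Matrices at positions greater than $i$ lie in $\mathrm{SL}_k(O_i)$, so they preserve $\approx_i$.

A *synchronised sequence* consists of increasing integers $j_t$, points $x_t\in X(\mathbb M)$, and matrices $b_{t,g}$ of words on $(j_{t-1},j_t]$ with product $g$, such that
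$$b_{t,g}x_{t-1}\approx_{j_t}x_t\qquad\text{for all }g.$$
It is *proper* if no $x_t$ is $\approx_{j_t}$ to an $H$-fixed point. We construct a proper sequence and then make its equations exact.

**Step 1: every line yields a synchronised sequence.** Fix a line $p\subseteq W(\mathbb M)$ and a position $i_0$. Let $P_i$ be the set of lines $h_wp$ with $w$ on $(i_0,i]$. The *rank at level $j$* of a set of lines is the dimension spanned by their reductions.

Let $d_i$ be the least rank of $h_vP_i$ at level $j$, over $j\ge i$ and words $v$ on $(i,j]$. Since $P_i\subseteq P_{i+1}$, the sequence $d_i$ is non-decreasing. So $d_i=d\ge1$ for all $i\ge j_0$, for some $j_0$.

Recursively choose $j_t$ and a word $v_t$ on $(j_{t-1}+1,j_t]$ such that $R_t=h_{v_t}P_{j_{t-1}+1}$ has rank $d$ at level $j_t$. Let $L_t$ be spanned by $d$ lines of $R_t$ with independent reductions.

Let $b_{t+1,g}$ be the matrix of $v_{t+1}$ together with the letter at position $j_t+1$ that makes the product $g$. Then $b_{t+1,g}R_t\subseteq R_{t+1}$. By minimality of $d$, the reductions of $b_{t+1,g}R_t$ at level $j_{t+1}$ span the reduction of $L_{t+1}$.

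Each line of $R_t$ is $\approx_{j_t}$ to a line in $L_t$. So those reductions also lie in the reduction of $b_{t+1,g}L_t$. Both spaces have dimension $d$, and therefore
$$b_{t+1,g}L_t\approx_{j_{t+1}}L_{t+1}.$$
The same argument with identity letters shows that, at every level $i\ge j_t$, the reductions of $R_t$ span that of $L_t$.

**Step 2: some synchronised sequence is proper.** Suppose none is. Fix $g_0\ne1$ and put $u_i=h_{i,g_0}$.

We have $\det u_i=1$ and $\|u_i\|\notin O_i$. Hence some ratio $\sigma_{r+1}/\sigma_r$ of consecutive singular values lies in $\mathfrak m_i$. The matrix $\wedge^ru_i$, divided by its norm, then has a reduction of rank one.

Decompose $\wedge^r\mathbb R^k$ orthogonally into irreducible $H_0$-modules. That reduction is non-zero on exactly one summand $V$. We have $\dim V\ge2$, because $H_0$ acts trivially on one-dimensional modules while $\|\wedge^ru_i\|>1$. Fix a $V$ that occurs for infinitely many $i$.

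We claim that, given $i_0$ and lines $(p_g)_{g\in G}$ in $V(\mathbb M)$, some word on an interval $(i_0,i]$ sends them to lines that are all $\approx_i$.

Apply Step 1 to $p=\bigotimes_gp_g$. The sequence is not proper, so for some $t$ the reduction of $L_t$ is $H_0(K_i)$-invariant at every level $i\ge j_t$. Choose $i>j_t$ at which $V$ occurs. Write the normalised reduction of $u_i$ on $V$ as $z\mapsto\ell(z)v$.

For finitely many non-zero $z_g\in V(K_i)$, some $a\in H_0(K_i)$ has $\ell(az_g)\ne0$ for all $g$. Over $\mathbb R$ this holds because each factor is a non-zero analytic function on the connected group $H_0$, by irreducibility. It transfers to $K_i$.

The reduction of $L_t$ is invariant and contains a non-zero pure tensor, so $\ell^{\otimes G}$ does not vanish on it. It therefore does not vanish on the reduction of some $h_wp\in R_t$. For this $w$, every $u_ih_wp_g$ reduces to the line of $v$. This proves the claim.

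Now start from any line $x_0$ in $V(\mathbb M)$. Given $x_t$ and $j_t$, apply the claim to the lines $h_{j_t+1,g}x_t$, with $i_0=j_t+1$. Let $j_{t+1}$ be the resulting level, and let $x_{t+1}$ be one of the images. The $|G|$ combined words have all possible products, so this gives a synchronised sequence. It is proper because $V$ has no invariant line, a contradiction.

**Step 3: nearby points of an orbit.** There are closed invariant semialgebraic sets $X=X_0\supset X_1\supset\dots\supset X_q=\emptyset$ and an integer $N$ with the following property.

> Let $0<\varepsilon\le1/2$. Suppose $x',x''\in X_e$ lie in one orbit, $\operatorname{dist}(x',X_{e+1})\ge\varepsilon$, and $\operatorname{dist}(x',x'')\le\varepsilon^N$. Then $x''=cx'$ for some $c\in H_0$ with $\|c-1\|\le\varepsilon$.

We prove this over $\mathbb R$, and it transfers to $\mathbb M$. Call $x\in X_e$ *regular* if, for every $\varepsilon>0$, points of $X_e$ that share an orbit and lie sufficiently near $x$ differ by such a $c$. Regularity is semialgebraic and invariant.

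Choose a semialgebraic map $\kappa$ on $X_e$ whose fibres are the orbits. Outside a set of smaller dimension, $X_e$ is locally a $C^1$ manifold on which $\kappa$ is $C^1$ of constant rank. Near such a point $x$, the pairs with $\kappa(x')=\kappa(x'')$ form a manifold. The map $(c,x')\mapsto(x',cx')$ into it is a submersion at $(1,x)$, since orbit maps are submersions onto orbits. So $x$ is regular.

Let $X_{e+1}$ be the closure of the non-regular points, which has smaller dimension. The points of $X_e$ at distance at least $\varepsilon$ from it form a compact set, so one tolerance $\delta(\varepsilon)>0$ works for all of them. We can take $\delta$ semialgebraic and non-decreasing. It then exceeds some $\varepsilon^N$ on $(0,1/2]$.

**Step 4: descent.** Take a proper synchronised sequence. The largest $e$ for which $x_t$ is $\approx_{j_t}$ to a point of $X_e(\mathbb M)$ is non-decreasing in $t$. After discarding an initial segment, it is constant from $t=0$.

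Choose $x\in X_e(\mathbb M)$ with $x\approx_{j_0}x_0$. By properness and (G1), its stabiliser $H_1$ has smaller dimension than $H$.

Put $s_t=b_{t,1}\cdots b_{1,1}$. The points $b_{t,g}s_{t-1}x$ and $s_tx$ lie in one orbit in $X_e$, and both are $\approx_{j_t}x_t$. Their distance lies in $\mathfrak m_{j_t}$, while their distances from $X_{e+1}$ exceed every element of $\mathfrak m_{j_t}$.

If the two points coincide, put $c_{t,g}=1$. Otherwise apply Step 3 with $\varepsilon$ the $N$-th root of their distance. In both cases,
$$c_{t,g}b_{t,g}\in s_tH_1s_{t-1}^{-1},\qquad\|c_{t,g}-1\|\in\mathfrak m_{j_t}.$$
Every product $a$ of blocks to the left of block $t$ lies in $\mathrm{SL}_k(O_{j_t})$, so $ac_{t,g}a^{-1}$ is infinitesimally close to $1$. For each $n$, the blocks $t=n,\dots,1$ thus satisfy Lemma 3. Hence $H_1$ carries $G$. ∎

### Proof of Theorem 2

A finite subgroup mapping onto $G$ supplies programs of every length.

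For the converse, we prove by induction on dimension, in all $\mathbb M$, that *if $H$ carries $G$, then a definable subgroup of $H$ has a definable homomorphism onto $G$*. This conclusion passes up from definable subgroups and quotients. It also descends from elementary extensions, by quantifying over the parameters.

*Extensions.* Let $N$ be a definable normal subgroup of $H$, and let $s:H/N\to H$ be a definable section. Write elements as $n\,s(z)$. Right multiplication by $h$ becomes
$$z\mapsto z\bar h,\qquad n\mapsto n\cdot s(z)\,h\,s(z\bar h)^{-1}.$$
An infinite program makes this machine track. By Lemma 2, $N$ or $H/N$ carries $G$.

*Finite groups.* An infinite program has infinitely many equal columns $(h_g)_g$. On these positions, $h_w=1$ implies $[w]=\psi(1)=1$. So $h_g\mapsto g$ extends to a homomorphism from a subgroup of $H$ onto $G$.

We may now assume that $H$ is infinite and definably connected, and that its proper definable normal subgroups are finite.

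*Abelian groups.* Suppose $a,b\in G$ do not commute. For an index $j$ and a finite set $J$ of indices, put
$$x_j=h_{4j,a}h_{4j+2,a^{-1}},\qquad y_J=\prod_{i\in J}h_{4i+1,b}h_{4i+3,b^{-1}}.$$
As $H$ is abelian, $\psi(x_jy_J)\ne1$ exactly when $j\in J$. This contradicts finite VC dimension, so $G$ is cyclic of prime order.

If $H$ is definably compact, it contains $G$ by (G2). Otherwise (G2) makes $H$ an ordered group on an interval. Its translations are monotone, so by Lemma 1 it cannot carry $G$.

*Non-abelian groups.* The centre $Z$ is finite. Connectedness makes every finite normal subgroup central. It also prevents $H/Z$ from being abelian, since the commutator map would then take values in $Z$ and be constant. Thus $H/Z$ is non-abelian and definably simple.

By the extension and finite cases and (G3), we may assume $H=H_0(\mathbb M)$. Apply Lemma 4. For a spreading program, use Lemma 6 and induction. For a bounded program, Lemma 5 gives a homomorphism that is definable, because its domain and kernel are algebraic.

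This completes the induction. Over $\mathbb R$, the homomorphism onto $G$ is trivial on the identity component of its domain. By (G4), some finite subgroup maps onto $G$. ∎

### Proof of Proposition 1

A segment of a program is a program: fix the other letters to $1$ and absorb their products into the test. By compactness there is an infinite array of affine maps whose finite segments are all programs for one definable family.

Let $d_i$ be the least rank of the linear part of a product over an interval $(i,j]$, for $j>i$. Prepending a map cannot increase rank, so $d_i\le d_{i+1}$. Hence $d_i$ is eventually a constant $r$, and $r\ge1$ because a constant map would erase the preceding letter.

Beyond that point, choose words $u_1,u_2,\dots$ of rank $r$ on successive intervals, separated by single free positions. Composing from left to right, factor $h_{u_t}=C_tD_t$ through $\mathbb M^{m\times r}$.

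For a letter $a$ between $u_t$ and $u_{t+1}$, the product $h_{u_t}h_ah_{u_{t+1}}$ still has rank $r$. So
$$e_{t,[u_t]a}=D_th_aC_{t+1}$$
is an invertible affine map. The original test on $C_1e_wD_{n+1}$ returns $[w][u_{n+1}]$.

Thus $\mathrm{GL}_r\ltimes\mathbb M^{m\times r}$ carries $G$, and by elementarity so does the real group. Its finite subgroups embed in $\mathrm{GL}_r(\mathbb R)$, hence in $\mathrm O(k)$. Theorem 2 finishes the proof. ∎

### Proof of Proposition 2

Take a real tropical program with test $\psi$. Each column contains the adjoined identity at most once. By fixing a non-identity entry at every other position and merging pairs, we may assume that all entries are coefficient pairs $(A,B)$.

We first make the test tolerant near the finitely many products. Let $F_0$ be the coefficient space. Let $F_{j+1}$ be the closed set of points where $\psi|_{F_j}$ is not locally constant. Dimensions decrease, and the sets are uniformly definable.

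Given $x$, take the largest $j$ with $\operatorname{dist}(x,F_j)\le\varepsilon$. Let $\psi_\varepsilon(x)$ be the colour of a definably chosen nearest point of $F_j$. For small enough $\varepsilon$, every product $h_w$ satisfies $\psi_\varepsilon(x)=\psi(h_w)$ whenever $\|x-h_w\|\le\varepsilon$.

For $(\max,+)$, put $\phi(a)=e^{\Lambda a}$. For $(\max,\min)$, put $\phi(a)=\exp(-e^{\Lambda(M-a)})$, with $M$ above all coefficients. Apply $\phi$ to each coefficient, compose the resulting ordinary affine maps, and apply $\phi^{-1}$ to the coefficients of the result.

Each coefficient of the composite is a finite sum of products, so as $\Lambda\to\infty$ this procedure converges to the tropical product. For large $\Lambda$, the ordinary affine maps therefore form a program with test $\psi_\varepsilon\circ\phi^{-1}$. These tests belong to one definable family, and Proposition 1 applies. ∎
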